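# A Fully Polynomial Approximation Scheme for Single-Item Capacitated Economic Lot-Sizing in Time Nearly Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fully polynomial approximation schemes for single-item capacitated lot-sizing go back to Van Hoesel and Wagelmans. As far as we are aware, all published running times are at least quadratic in the number of periods $T$, even for fixed-plus-linear costs. We give a deterministic scheme which attains relative error $\epsilon$ in $\tilde O(T/\epsilon^3)$ time, where $\tilde O$ hides factors polylogarithmic in $T$, $1/\epsilon$ and the numerical data. Demands and capacities are non-negative integers. The production, holding and backlogging costs are arbitrary monotone integer-valued functions which vanish at zero, and one evaluation counts as one operation. No concavity is needed. The scheme rests on a dynamic program whose rounding errors are charged to a tree of budgets instead of to the periods. It makes $\tilde O(T/\epsilon)$ evaluations, and we prove that a deterministic scheme needs $\Omega(T/\epsilon)$ of them in the worst case.

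*Subject classification:* Analysis of algorithms: approximation schemes, data structures. Dynamic programming: deterministic. Inventory/production: capacitated lot-sizing.

---

The single-item capacitated economic lot-sizing problem asks how much of one product should be made in each of $T$ periods. The demands are known, the output of each period is bounded, and the sum of the production, holding and backlogging costs is to be minimized.

The problem is NP-hard even under strong restrictions on the data (Florian, Lenstra and Rinnooy Kan 1980; Bitran and Yanasse 1982). Exact polynomial algorithms therefore rely on special structure, such as constant capacities. Recent results of this kind are due to Mehiri, Absi and Suzanne (2026) and Papadopoulos (2026).

For arbitrary capacities, Van Hoesel and Wagelmans (1997, 2001) gave the first fully polynomial approximation scheme with respect to the usual relative error. They assume concave production and backlogging costs and monotone holding costs. The fastest version in their report runs in $\tilde O(T^3/\epsilon^2)$ time. This drops to $\tilde O(T^2/\epsilon)$ if all costs are pseudo-linear, that is, a fixed charge plus a linear term. Chubanov, Kovalyov and Pesch (2006) removed the concavity assumptions, and Ng, Kovalyov and Cheng (2010) found a simpler and faster scheme for the resulting monotone model. Halman, Orlin and Simchi-Levi (2012) treated costs given by oracles. General frameworks for monotone dynamic programs were developed by Halman et al. (2014) and Alon and Halman (2022). We know of no bound in this literature which is subquadratic in $T$.

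The obstacle is easy to describe. If a rounding error is made in every period, then a precision of about $\epsilon/T$ is required, and about $T/\epsilon$ states must be updated in every period. For the knapsack problem this can be avoided by merging groups of items along a balanced tree (Chan 2018), and schemes which are nearly linear in the number of items are known (Chen et al. 2024, 2026; Mao 2024). In lot-sizing, however, the cost of a block of periods depends on both the entering and the leaving inventory, and not just on their difference. Blocks can therefore not be merged as functions of one variable.

We show that nearly linear time is nevertheless possible. For arbitrary monotone costs, under the assumptions of Section 1, we obtain the running time
$$\tilde O\big(T\min\{T,1/\epsilon\}/\epsilon^2\big),$$
which is at most $\tilde O(T/\epsilon^3)$. Up to logarithmic factors, this improves the general bound of Van Hoesel and Wagelmans by a factor of at least $T$ for every $\epsilon$, and by $T^2$ for fixed $\epsilon$. It improves their bound for pseudo-linear costs when $T>1/\epsilon^2$. For shorter horizons that special bound remains the better one.

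Like Van Hoesel and Wagelmans, we compute the highest inventory attainable with a given budget. We arrange the budgets in a binary tree and split the holding and backlogging costs into single steps. Each step is then resolved along one path of the tree. Off this path it acts as a constant, so production can be processed there lazily, for many periods at once. Rounded states are passed only from the left half of a node to its right half. The error of a plan therefore depends on the nodes it crosses, and only logarithmically on the number of periods.

Several ingredients are borrowed. The budget recursion and the initial estimate of the optimum are due to Van Hoesel and Wagelmans. Our production tables merge rounded step functions along a tree, as in Chan (2018). Pending updates are grouped as in the binary schemes of Bentley and Saxe (1980) and Fenwick (1994). Charging errors to the boundaries of a dyadic dissection is in the spirit of Arora (1998).

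Section 1 fixes the model. Section 2 presents the dynamic program for an auxiliary problem, and Section 3 bounds its error. The approximation scheme follows in Section 4. Section 5 gives two refinements and the lower bound, and Section 6 lists some open questions.

## 1 Problem definition

Let $T\ge2$. Period $t$ has a demand $d_t$ and a capacity $c_t$, both non-negative integers. Put $D_t=d_1+\dots+d_t$ and $D_0=0$. A *plan* is a sequence of integers $0=X_0\le X_1\le\dots\le X_T$ with $x_t=X_t-X_{t-1}\le c_t$. Here $x_t$ is the production and $X_t-D_t$ is the inventory of period $t$. The problem is to find
$$z^*=\min\ \sum_{t=1}^T\big(p_t(x_t)+h_t(X_t-D_t)\big)$$
over all plans. We make the following assumptions.

> The production cost $p_t$ is non-decreasing and integer valued, and $p_t(0)=0$.
>
> The holding–backlogging cost $h_t$ takes integer values or the value $\infty$. It is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, and $h_t(0)=0$.

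A plan is *feasible* if its cost is finite. Infinite values can express inventory bounds or forbid backlogging. In particular, setting $h_T=\infty$ on the negative integers forces all demand to be met. The model thus contains the one in the main theorem of Van Hoesel and Wagelmans (1997, Theorem 10).

Let $U=\max\{2,D_T\}$. Replacing every $X_t$ by $\min\{X_t,U\}$ increases no cost. We therefore consider only plans with $X_T\le U$, and assume $c_t\le U$. Let $Z\ge 2$ bound the finite values of the cost functions on $[-U,U]$; the algorithm need not know $Z$.

Running times count evaluations of the cost functions and arithmetic operations on integers of $O(\log(TUZ/\epsilon))$ bits. The symbol $\tilde O$ hides powers of $\log(TUZ/\epsilon)$.

## 2 A dynamic programming algorithm

We first study an auxiliary problem in which every stage either adds supply or compares the current level with one threshold. Lot-sizing will be reduced to it in Section 4.

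### 2.1 Preliminaries

A *chain* has stages $1,\dots,n$ of two kinds.

- A *supply stage* has a finite non-empty set of *options* $(\pi,y)$. The price $\pi$ and the amount $y$ are non-negative integers.
- A *gate* $t$ has an integer threshold $a_t$ and non-negative integer prices $w_t^-$ and $w_t^+$. We put $w_t(X)=w_t^-$ if $X\le a_t$, and $w_t(X)=w_t^+$ otherwise.

A *walk* is a sequence of integer *levels* $X_0=0,X_1,\dots,X_n$, with an option chosen at each supply stage. At a supply stage with option $(\pi,y)$ it must satisfy $X_t\le X_{t-1}+y$, and it pays $\pi$. At a gate it must satisfy $X_t\le X_{t-1}$, and it pays $w_t(X_t)$. Any move which is possible from some level is thus possible from every higher level, at the same price.

Let $\mathrm{OPT}$ be the minimum cost of a walk and $P$ the total number of options. Where convenient, we treat $(0,0)$ as the only option of a gate. Throughout Sections 2 and 3, $B$ and $1/\theta$ are given positive integers.

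**Proposition 1** *If $\mathrm{OPT}\le B$, an optimal walk can be found in $O((n+P)B)$ time.*

**Proof.** For $b\le B$, let $F_t(b)$ be the highest level reachable after stage $t$ at cost at most $b$, or $-\infty$ if there is none. At a supply stage, $F_t(b)$ is the maximum of $F_{t-1}(b-\pi)+y$ over the options. At a gate, it is the larger of $\min\{F_{t-1}(b-w_t^-),a_t\}$ and $F_{t-1}(b-w_t^+)$, where the latter counts only if it exceeds $a_t$. □

For $0<\eta\le1$, let $\Gamma_\eta=\{g_0,g_1,\dots\}$, where $g_0=0$ and $g_{j+1}=\lfloor(1+\eta)(g_j+1)\rfloor$.

**Lemma 2** *Rounding a non-negative integer up to $\Gamma_\eta$ multiplies it by at most $1+\eta$. For $H\ge2$, the set $\Gamma_\eta$ has $O(\eta^{-1}\log H)$ elements below $H$.*

**Proof.** An integer in $(g_j,g_{j+1}]$ is at least $g_j+1$. Furthermore, $g_{j+1}+1>(1+\eta)(g_j+1)$. □

We write $(s,t]$ for the stages $s+1,\dots,t$, and call the intervals $(j2^k,(j+1)2^k]$ *dyadic*. The maximal dyadic intervals contained in $(s,t]$ partition it. We call them its *pieces*. There are at most two pieces of each length, and every partition of $(s,t]$ into dyadic intervals refines the partition into pieces. Put
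$$\nu=\lceil\log_2(n+1)\rceil,\qquad L=2\nu,\qquad \lambda=\log_2(2nB/\theta),$$
so that no interval has more than $L$ pieces. Let $K$ be the least power of two exceeding $2B$. Then $K\le4B$.

**Lemma 3** *In $O(n\lambda^5/\theta^2+P\lambda)$ time one can compute, for every dyadic $J\subseteq(0,n]$, a table $Q_J$ of $O(\lambda^2/\theta)$ pairs $(\pi,y)$ of non-negative integers with the following properties.*

*(a) Let $(\pi,y)\in Q_J$. If $J$ is a single stage, it has an option $(\pi',y)$ with $\pi'\le\pi$. If $J$ has halves $J_1$ and $J_2$, there are $(\pi_i,y_i)\in Q_{J_i}$ with $\pi_1+\pi_2\le\pi$ and $y_1+y_2=y$.*

*(b) Suppose options for the stages of $J$ have total price $\pi$ and total amount $y$, and $(1+\theta)\pi<K$. Then $Q_J$ contains a pair $(\pi',y')$ with $\pi'\le(1+\theta)\pi$ and $y'\ge y$.*

**Proof.** Let $\eta=\theta/(2\nu)$. For a single stage, start from its options. For a longer interval, start from all sums of an entry of $Q_{J_1}$ and an entry of $Q_{J_2}$. Round the prices up to $\Gamma_\eta$, drop those which are at least $K$, and keep the largest amount for each price. This gives (a). By induction, (b) holds for intervals of length $2^k$ with the factor $(1+\eta)^{k+1}\le e^{\theta/2}\le1+\theta$. There are at most $2n$ intervals, and each rounding is a binary search. □

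### 2.2 The recursion formulas

A *state* is a pair $(b,X)$ of a budget and a level. It *dominates* $(b',X')$ if $b\le b'$ and $X\ge X'$. A set dominates a pair if one of its elements does, and it dominates another set if it dominates all elements of that set.

**The tree.** Let $R$ be the least power of two which is at least $4(3L+4)\theta^{-1}\log_2K$, or let $R=K$ if that is smaller. Write $K=R2^m$. Take a complete binary tree of height $m$ whose leaves, from left to right, each cover $R$ consecutive budgets from $0,\dots,K-1$.

A node $v$ of height $i$ covers a range $[\alpha_v,\beta_v)$ of length $R2^i$. Its *mesh* is $\delta_v=2^i$, and $\lfloor x\rfloor_v$ denotes $x$ rounded down to a multiple of $\delta_v$. A *set on $v$* is a set of states whose budgets are multiples of $\delta_v$ in this range. The left and right children of a node $u$ are $u^-$ and $u^+$.

At each gate $t$ the algorithm selects a path from the root to a leaf. The nodes on this path are *open* at $t$, and all others are *closed*. At a supply stage every node is closed. A closed node $v$ has a *toll* $\sigma_v(t)$, defined as follows.

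- At a supply stage the toll is $0$.
- At a gate it is $w_t^-$ if $v$ lies to the left of the path, and $w_t^+$ if $v$ lies to the right.

If a node is closed, its children are closed and have the same toll. We write $\sigma_v(J)=\sum_{t\in J}\sigma_v(t)$.

**Two operations.** Let $v$ be closed throughout a dyadic interval $J$. To *advance* a set $A$ on $v$ through $J$ is to form
$$\{(b+\lfloor\pi+\sigma_v(J)\rfloor_v,\ X+y):(b,X)\in A,\ (\pi,y)\in Q_J\}.\tag{1}$$
If $v$ is closed throughout $(s,t]$, then $\mathrm{Adv}_v(A;s,t)$ is obtained by advancing $A$ through the pieces of $(s,t]$ from left to right. It equals $A$ if $s=t$.

For a gate $t$ and any set $A$ of states with budgets in the range of $v$, let
$$\begin{aligned}\mathrm{Gate}_v(A;t)={}&\{(\lfloor b\rfloor_v+\lfloor w_t^-\rfloor_v,\ \min\{X,a_t\}):(b,X)\in A\}\\&\cup\{(\lfloor b\rfloor_v+\lfloor w_t^+\rfloor_v,\ X):(b,X)\in A,\ X>a_t\}.\end{aligned}\tag{2}$$
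In both (1) and (2), states with budget at least $\beta_v$ are dropped.

**Records.** A node $v$ receives *arrivals* $(s,A)$, where $A$ is a set on $v$ and $s$ is a time stamp. The root has the single arrival $(0,\{(0,0)\})$. When $v$ is open at a gate $s$, it writes a *summary* $S_v(s)$ with stamp $s$. An inner node also writes a *left summary* $S_v^-(s)\subseteq S_v(s)$. We put $S_v(0)=S_v^-(0)=\emptyset$.

Let $s_v(t)$ be the last gate in $(0,t]$ at which $v$ is open, or $0$ if there is none. With $s=s_v(t)$, define
$$\begin{aligned}A_v(t)&=\textstyle\bigcup\ \{\mathrm{Adv}_v(A;s',t):(s',A)\text{ is an arrival at }v,\ s\le s'\le t\},\\V_v(t)&=A_v(t)\cup\mathrm{Adv}_v(S_v(s);s,t),\\C_v(t)&=\mathrm{Adv}_v(S_v^-(s);s,t)\qquad\text{if $v$ is an inner node}.\end{aligned}\tag{3}$$
We call $V_v(t)$ the *view* of $v$. Note that $C_v(t)\subseteq V_v(t)$. These sets are defined for all $v$ and $t$, but only a few of them are computed.

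**The algorithm.** Nothing is done at a supply stage. At a gate $t$ we start with $u$ equal to the root, and repeat the following steps as long as $u$ is an inner node.

1. Give each child of $u$ an arrival with stamp $t-1$, consisting of the states of $A_u(t-1)$ whose budgets lie in its range. To the arrival at $u^+$, add the states $(\max\{b,\alpha_{u^+}\},X)$ for all $(b,X)\in C_u(t-1)$.
2. Compute the views of the children, including these arrivals, and put
$$S_u^-(t)=\mathrm{Gate}_u(V_{u^-}(t-1);t),\qquad S_u(t)=\mathrm{Gate}_u(V_{u^-}(t-1)\cup V_{u^+}(t-1);t).$$
3. If $V_{u^-}(t-1)$ contains a state of level greater than $a_t$, call one such state the *witness* of $u$ at $t$, and continue with $u^-$. Otherwise continue with $u^+$.

At the leaf $u$ which is reached, put $S_u(t)=\mathrm{Gate}_u(V_u(t-1);t)$. After stage $n$, return a state of least budget in the view of the root, if that view is non-empty.

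Note that a summary is never computed from an earlier summary of the same inner node, except through its right child. This is what keeps rounding errors from accumulating.

### 2.3 Complexity

**Proposition 4** *The algorithm can be implemented to run in $O(n\lambda^6/\theta^2+P\lambda)$ time.*

**Proof.** In every set it suffices to keep the highest level for each budget. This commutes with all our operations and does not affect the choice in Step 3. A set on a node is then an array of length $R=O(\lambda^2/\theta)$. Nodes are created when they are first needed.

In Step 3 we append the stage and the toll to a list, with running sums, at the child which is not entered. If $v$ is closed at a gate, exactly one node among $v$ and its ancestors receives such an entry, and the entry equals the toll of $v$. Hence $\sigma_v(J)$ is found by $O(m)$ binary searches. Operation (1) therefore takes $O(\lambda^4/\theta^2)$ time, and so do operation (2) and a union. Advancing a summary takes at most $L$ applications of (1).

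It remains to evaluate $A_v(t)$. The requests at a fixed node come in non-decreasing order of $t$. For $s>0$, let $\mathrm{low}(s)$ be the largest power of two dividing $s$. If $s+\mathrm{low}(s)\le t$, then $(s,s+\mathrm{low}(s)]$ is the first piece of $(s,t']$ for every $t'\ge t$. We may thus permanently advance an array with stamp $s$ through this interval, and merge it with any array which has the new stamp. This happens at most $\nu$ times per arrival, because $\mathrm{low}(s)$ at least doubles each time.

When no such step is left, every remaining stamp is obtained from $t$ by clearing some of its lowest binary digits. The intervals between consecutive numbers of this form are exactly the pieces needed for these stamps. One sweep from left to right, with at most $\nu$ advances, now yields $A_v(t)$. The arrivals at $v$ leave this structure when $v$ is opened.

Each gate causes $O(m+1)$ arrivals and requests. In total there are $O(n(m+1)\nu)=O(n\lambda^2)$ advances. Adding the time of Lemma 3 gives the bound. □

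## 3 Two bounds on the error

We will show that the root dominates every sufficiently cheap walk, and that each of its states can be realized at a slightly higher cost. The second bound needs the tolls to be justified, for which we first compare the views of a node and its parent.

### 3.1 Consistency of the views

**Lemma 5** *Let $v$ be closed throughout $(s,t]$. Let $z=(b,X)$ be a state on $v$ and $z'=(b',X')\in\mathrm{Adv}_v(\{z\};s,t)$. Then there are options $(\pi_\tau,y_\tau)$ for $s<\tau\le t$, and states $z_\tau=(b_\tau,X_\tau)\in\mathrm{Adv}_v(\{z\};s,\tau)$ with $z_s=z$ and $z_t=z'$, such that:*

*(a) $X_\tau=X_{\tau-1}+y_\tau$ and $b_\tau\ge b_{\tau-1}+\lfloor\sigma_v(\tau)\rfloor_v$;*

*(b) $\sum_{\tau=s+1}^t(\pi_\tau+\sigma_v(\tau))\le b'-b+L(\delta_v-1)$;*

*(c) if the parent $u$ of $v$ is closed throughout $(\tau,t]$, and a set $A$ on $u$ dominates $z_\tau$, then $\mathrm{Adv}_u(A;\tau,t)$ dominates $z'$.*

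**Proof.** Start from the table entries which produce $z'$, and apply Lemma 3(a) repeatedly. This assigns an entry $(\pi_J,y_J)\in Q_J$ to every dyadic $J\subseteq(s,t]$, and an option to every stage. The amounts are additive, and $\pi_J$ is at least the sum of the prices assigned to the halves of $J$.

Put $g(J)=\lfloor\pi_J+\sigma_v(J)\rfloor_v$. Then $g(J)$ is also at least the sum of its values on the two halves. Hence refining a dyadic partition never increases the sum of $g$.

Let $z_\tau$ be obtained from $z$ by using the assigned entries on the pieces of $(s,\tau]$. The pieces of $(s,\tau]$ and of $(\tau,t]$ together refine those of $(s,t]$. Therefore
$$b_\tau+\sum_{J\text{ a piece of }(\tau,t]}g(J)\le b'.\tag{4}$$
In particular $b_\tau<\beta_v$, so $z_\tau$ is not dropped. The pieces of $(s,\tau-1]$ together with $\{\tau\}$ refine those of $(s,\tau]$, which gives (a). Each of the at most $L$ roundings loses at most $\delta_v-1$, which gives (b).

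For (c), advance $A$ with the assigned entries on the pieces of $(\tau,t]$. The tolls of $u$ and $v$ agree there, and $\lfloor x\rfloor_u\le\lfloor x\rfloor_v$ for all $x$. So (c) follows from (4). □

**Proposition 6** *If $v$ is a child of $u$, then $V_u(t)$ dominates $V_v(t)$ for every $t$.*

**Proof.** We use induction on $t$. An arrival at $v$ with stamp $t$ is dominated by $A_u(t)\cup C_u(t)\subseteq V_u(t)$.

Let $z'$ be any other state of $V_v(t)$, and put $s=s_u(t)$. The node $v$ is open, or receives an arrival, only at gates where $u$ is open. Hence $s\ge1$ and $z'\in\mathrm{Adv}_v(\{z\};s_0,t)$, where $z$ belongs to a summary with stamp $s_0\le s$ or to an arrival with stamp $s_0\le s-1$. Take the states $z_\tau$ of Lemma 5. By part (c), it suffices to show that $S_u(s)$ dominates $z_s$.

Suppose that $v$ is open at $s$. Then $s_0=s$ and $z_s\in S_v(s)=\mathrm{Gate}_v(A;s)$, where $A$ is either $V_v(s-1)$ or the union of the views of the children of $v$ at $s-1$. By induction, $V_v(s-1)$ dominates $A$. Since $u$ has the coarser mesh, the subset $\mathrm{Gate}_u(V_v(s-1);s)$ of $S_u(s)$ dominates $\mathrm{Gate}_v(A;s)$.

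Now suppose that $v$ is closed at $s$. Then $s_0\le s-1$, and $z_{s-1}=(b,X)$ belongs to $V_v(s-1)$. By Lemma 5(a), $z_s$ has level $X$ and budget at least $b+\lfloor\sigma_v(s)\rfloor_v$. There are two cases.

- If $v=u^-$, the toll is $w_s^-$, and $X\le a_s$ by Step 3. The first set in (2), applied at $u$ to $(b,X)$, gives a state which dominates $z_s$.
- If $v=u^+$, the toll is $w_s^+$. If $X>a_s$, we apply the second set in (2) to $(b,X)$. Otherwise we apply it to the witness of $u$, whose budget is below $\alpha_v\le b$ and whose level exceeds $a_s\ge X$. Either way the result dominates $z_s$. □

### 3.2 No cheap walk is lost

A *$v$-move* at stage $t$ takes a pair $(b,X)$, with $b$ real, to a pair $(b+\Delta,X')$ as follows.

- At a supply stage, $X'\le X+y$ and $\Delta=(1+\theta)\pi$ for some option $(\pi,y)$.
- At a gate where $v$ is open, $X'\le X$ and $\Delta=w_t(X')$.
- At a gate where $v$ is closed, $X'\le X$ and $\Delta=\sigma_v(t)$.

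Let $W_v(t)$ be the set of pairs with budget below $\beta_v$ which can be obtained, by $v$-moves in $(s,t]$, from a state of an arrival at $v$ with some stamp $s\le t$.

We need two observations. In both, $A$ dominates a pair $z$, and $z'$ has budget below $\beta_v$.

> (O1) Let $v$ be closed throughout $(s,t]$ and let $A$ be a set on $v$. If $v$-moves in $(s,t]$ lead from $z$ to $z'$, then $\mathrm{Adv}_v(A;s,t)$ dominates $z'$.
>
> (O2) Let $v$ be open at $t$ and let the budgets of $A$ lie in the range of $v$. If a $v$-move at $t$ leads from $z$ to $z'$, then $\mathrm{Gate}_v(A;t)$ dominates $z'$.

The first follows by applying Lemma 3(b) to each piece, since (1) rounds down. The second is immediate from (2).

**Proposition 7** *For all $v$ and $t$, the view $V_v(t)$ dominates $W_v(t)$.*

**Proof.** We use induction on the height of the node. We first prove the following claim for an inner node $u$.

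> If $u$ is open at $t$, then $W_{u^-}(t-1)\cup W_{u^+}(t-1)$ dominates $W_u(t-1)$.

The claim is proved by induction on $t$. Let $z'\in W_u(t-1)$ and $s=s_u(t-1)$. If $z'$ stems from an arrival with stamp at least $s$, then $A_u(t-1)$ dominates it by (O1). All states of $A_u(t-1)$ arrive at the children with stamp $t-1$, so we are done in this case.

Otherwise $s\ge1$, and the moves leading to $z'$ pass through $W_u(s-1)$. By the claim for $s$, the pair at which they do so is dominated by some $z=(b,X)\in W_v(s-1)$, where $v$ is a child of $u$. Repeat the remaining $u$-moves from $z$, with the same options and levels. This gives a pair $z''$ which dominates $z'$. Let $b''$ be its budget, and let $Y\le X$ be the level just after gate $s$.

In $(s,t-1]$ the $u$-moves and the $v$-moves coincide. They also coincide at $s$ if $v$ is open there. If $v=u^-$ is closed at $s$, then $V_v(s-1)$ has no level above $a_s$, and it dominates $z$ by the induction on the height. In that case $Y\le a_s$, so $w_s(Y)$ equals the toll. If $v=u^+$ is closed at $s$ and $Y>a_s$, then $w_s(Y)$ again equals the toll. Consequently $z''\in W_v(t-1)$, unless one of the following holds:

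(i) $v=u^-$ and $b''\ge\alpha_{u^+}$;

(ii) $v=u^+$, this node is closed at $s$, and $Y\le a_s$.

In both cases $b''\ge\alpha_{u^+}$, and $V_{u^-}(s-1)$ dominates $(b,Y)$. In case (i) this is because it dominates $z$, and in case (ii) the witness of $u$ does so. By (O2) and (O1) at the node $u$, the set $C_u(t-1)$ contains a state which dominates $z''$. It still does so after its budget is raised to at least $\alpha_{u^+}$. The raised state arrives at $u^+$ with stamp $t-1$, which proves the claim.

Now let $v$ be any node, let $z'\in W_v(t)$, and put $s=s_v(t)$. If $z'$ stems from an arrival with stamp at least $s$, then (O1) applies. Otherwise the moves pass through $W_v(s-1)$. This set is dominated by the set to which $\mathrm{Gate}_v$ is applied at $s$. For a leaf this holds by induction on $t$. For an inner node it holds by the claim and the induction on the height. By (O2) and (O1), $\mathrm{Adv}_v(S_v(s);s,t)$ dominates $z'$. □

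### 3.3 Every state can be realized

We say that a state $(b,X)$ has *excess at most $e$* at stage $t$ if some walk through the first $t$ stages ends at a level of at least $X$ and costs at most $b+e$. Define
$$E_i=(3L+4)\,i\,2^i,\qquad\text{so that}\qquad E_0=0,\quad E_i=2E_{i-1}+(3L+4)2^i.$$
Put $e(\text{root})=0$. For an inner node $u$ of height $i$, put
$$e(u^-)=e(u)+L2^i,\qquad e(u^+)=e(u^-)+E_{i-1}+(L+2)2^i.\tag{5}$$

**Proposition 8** *Let $v$ be a node of height $i$. At every stage $t$:*

*(a) the states of an arrival at $v$ with stamp $t$ have excess at most $e(v)$;*

*(b) the states of $V_v(t)$ have excess at most $e(v)+E_i$.*

**Proof.** We use induction on $t$, and for fixed $t$ we go down the tree. The main step is the following claim, which uses (b) only for stages before $t$.

> Let $z$ belong to an arrival or a summary of $v$ with stamp $s$, and let $v$ be closed throughout $(s,t]$. If $z$ has excess at most $e$, where $e\ge e(v)$, then every $z'\in\mathrm{Adv}_v(\{z\};s,t)$ has excess at most $e+L(\delta_v-1)$.

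Write $z=(b,X)$, and take the options and states of Lemma 5. Note that $z_\tau\in V_v(\tau)$. We show by induction on $\tau$ that a level of at least $X_\tau$ can be reached after stage $\tau$ at cost at most
$$b+e+\sum_{j=s+1}^{\tau}(\pi_j+\sigma_v(j)).\tag{6}$$
The claim then follows from Lemma 5(b).

The step is clear at a supply stage. Let $\tau$ be a gate, so that $X_\tau=X_{\tau-1}$. Let $u$ be the lowest ancestor of $v$ which is open at $\tau$, and let $k$ be its height.

If $v$ lies in the subtree of $u^-$, then $u^-$ is closed, and $V_{u^-}(\tau-1)$ has no level above $a_\tau$. Repeated use of Proposition 6 shows that this view dominates $z_{\tau-1}$. Hence $X_\tau\le a_\tau$, and the gate can be passed at level $X_\tau$ for the price $w_\tau^-=\sigma_v(\tau)$.

If $v$ lies in the subtree of $u^+$, the toll is $w_\tau^+$. This is the correct price if $X_\tau>a_\tau$. If $X_\tau\le a_\tau$, we discard the walk built so far and use the witness $(b^*,X^*)$ of $u$. By (b), a level of at least $X^*$ can be reached after stage $\tau-1$ at cost at most
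$$b^*+e(u^-)+E_{k-1}\le\alpha_{u^+}+e(u^+)\le b+e.$$
We pass the gate at level $X^*>a_\tau\ge X_\tau$ and pay $w_\tau^+$. The total cost is at most (6). This proves the claim.

Next, operation (2) adds at most $2(\delta_v-1)$ to the excess, and raising a budget does not increase the excess. At a leaf we have $\delta_v=1$, so neither operation adds anything. Thus (b) holds at a leaf once (a) does.

Let $u$ be an inner node of height $i$. Combining the claim with (a) for $u$, with (b) for its children at earlier stages, and with (5), we obtain these bounds on the excess at stage $t$:
$$\begin{aligned}A_u(t):&\quad e(u)+L2^i=e(u^-),\\C_u(t):&\quad e(u^-)+E_{i-1}+(L+2)2^i=e(u^+),\\V_u(t):&\quad e(u^+)+E_{i-1}+(L+2)2^i=e(u)+E_i.\end{aligned}$$
The last line is (b) for $u$. The first two lines give (a) for its children, because states of $C_u(t)$ are passed only to $u^+$. Finally, (a) is trivial at the root. □

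**Theorem 9** *If $\mathrm{OPT}\le B$, a walk of cost at most $(1+\theta)\mathrm{OPT}+\theta B$ can be found deterministically in $O(n\lambda^6/\theta^2+P\lambda)$ time. The time bound also holds if $\mathrm{OPT}>B$, in which case a walk need not be returned.*

**Proof.** The root is open at every gate, and $(1+\theta)\mathrm{OPT}\le2B<K$. An optimal walk therefore gives a pair in $W_{\rm root}(n)$ with budget at most $(1+\theta)\mathrm{OPT}$. By Proposition 7, the returned state has at most this budget. By Proposition 8, its excess is at most
$$E_m=(3L+4)\,mK/R\le\theta K/4\le\theta B.$$

To recover the walk, we keep all computed arrays and witnesses. Every state and every table entry carries pointers to its origin. We then follow the proof of Proposition 8 backwards.

An advance is unfolded from right to left, one stage at a time. We stop either at its starting state or at the last gate where the proof switches to a witness, and we continue from that state or witness. A state of a summary yields the move at one gate. A state of an arrival leads to the parent node. Thus at most $m+1$ records are visited between two consecutive moves, and the recovery takes $O(n\lambda^2)$ time. Proposition 4 completes the proof. □

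## 4 The fully polynomial approximation scheme

Walks may discard supply, whereas plans may not. We first show that this makes no difference. From now on, $t$ denotes a period again.

### 4.1 From lot-sizing to chains

The next two lemmas are essentially contained in Van Hoesel and Wagelmans (1997, Subsection 3.2). We include the short proofs.

**Lemma 10** *Let $0\le y_t\le c_t$ and $l_t\le D_t\le r_t$ be integers. Put $M_0=0$ and $M_t=\min\{M_{t-1}+y_t,\ r_t\}$. A plan with $x_t\le y_t$ and $l_t\le X_t\le r_t$ for all $t$ exists if and only if $M_t\ge l_t$ for all $t$. In that case, $X_t=\min\{U,M_t,M_{t+1},\dots,M_T\}$ is such a plan.*

**Proof.** Every such plan has $X_t\le M_t$, so the condition is necessary.

Conversely, we have $M_s\ge\min\{M_{s-1},D_s\}$, and hence $M_s\ge\min\{M_t,D_t\}$ for all $s\ge t$. The stated sequence therefore has $X_0=0$ and $l_t\le X_t\le r_t$. Furthermore, $X_{t-1}=\min\{M_{t-1},X_t\}$. So either $x_t=0$, or $0<x_t\le M_t-M_{t-1}\le y_t$. □

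**Lemma 11** *In $O(T\log U\log Z)$ time one can detect that no plan is feasible, or find a plan of cost zero, or find an integer $\ell\ge1$ with $\ell\le z^*\le2T\ell$.*

**Proof.** Let $\ell$ be the least integer such that, in some plan, all $2T$ cost terms are at most $\ell$. Then $\ell\le z^*\le2T\ell$. By monotonicity, a common bound on the cost terms translates into bounds $y_t$, $l_t$ and $r_t$ as in Lemma 10, which are found by binary search. A given bound can thus be tested in $O(T\log U)$ time. Feasibility is tested in the same way. We find $\ell$ by doubling and bisection. □

Now suppose that we have cost functions $\hat p_t$ and $\hat h_t$ which satisfy the assumptions of Section 1 and take their values in a set of $q$ integers. We build a chain in which period $t$ is represented by one supply stage followed by some gates.

The supply stage has one option $(g,y)$ for each of the $q$ values $g$. Here $y$ is the largest $x\le c_t$ with $\hat p_t(x)\le g$.

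There is a gate with threshold $a$ for every $a\in\{0,\dots,U-1\}$ at which
$$\Delta_a=\hat h_t(a+1-D_t)-\hat h_t(a-D_t)\ne0.$$
If $a\ge D_t$, it is a *holding gate* with prices $w^-=0$ and $w^+=\Delta_a$. If $a<D_t$, it is a *backlogging gate* with prices $w^-=-\Delta_a$ and $w^+=0$. The chain has $n\le T(1+2q)$ stages and $P\le Tq$ options.

**Proposition 12** *For every plan there is a walk whose cost equals the cost of the plan under $\hat p_t$ and $\hat h_t$. Conversely, every walk can be converted in $O(n)$ time into a plan whose cost under these functions is no larger.*

**Proof.** Let $G_t^+(X)$ and $G_t^-(X)$ be the total prices, at level $X$, of the holding gates and of the backlogging gates of period $t$. The function $G_t^+$ is non-decreasing and vanishes for $X\le D_t$. The function $G_t^-$ is non-increasing and vanishes for $X\ge D_t$. For $0\le X\le U$, their sum is $\hat h_t(X-D_t)$. Given a plan, the walk which chooses the option of price $\hat p_t(x_t)$ and stays at level $X_t$ throughout period $t$ therefore has the same cost.

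Conversely, consider a walk. Let $y_t$ be the amount chosen in period $t$, let $Y_t$ be the level after its supply stage, and let $Y_t'$ be the level at its end, with $Y'_0=0$. Then $Y_t'\le Y_t\le Y'_{t-1}+y_t$. All gates of the period are passed at levels in $[Y'_t,Y_t]$, so together they cost at least $G_t^-(Y_t)+G_t^+(Y'_t)$.

Apply Lemma 10 with $l_t=\min\{Y_t,D_t\}$ and $r_t=\max\{Y'_t,D_t\}$. By induction,
$$M_t\ge\min\{Y_t,r_t\}\ge\max\{Y'_t,l_t\}.$$
We obtain a plan with $x_t\le y_t$, so $\hat p_t(x_t)$ is at most the price of the chosen option. Moreover,
$$\hat h_t(X_t-D_t)\le G_t^-(l_t)+G_t^+(r_t)=G_t^-(Y_t)+G_t^+(Y'_t).\qquad\square$$

### 4.2 Description and correctness

Given $0<\epsilon\le1$, put $\theta=1/\lceil20/\epsilon\rceil$, $B=6T/\theta$ and $H=3B+1$. The scheme has three steps.

1. Apply Lemma 11. Stop if it detects infeasibility or finds a plan of cost zero.
2. For each guess $z=2^j\ell$, with $j=0,\dots,\lceil\log_22T\rceil$, do the following.
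   - Put $\kappa=\theta z/T$. For a cost value $f$, let $\rho(f)$ be the least element of $\Gamma_\theta$ which is at least $f/\kappa$, or $H$ if that is smaller. Put $\rho(\infty)=H$.
   - Build the chain for $\hat p_t=\rho\circ p_t$ and $\hat h_t=\rho\circ h_t$.
   - Apply Theorem 9 or Proposition 1, whichever has the smaller time bound. If a walk is found, convert it into a plan.
3. Return the cheapest of these plans with respect to the original costs.

Our main theorem is the following.

**Theorem 13** *Let $0<\epsilon\le1$ and $\Lambda=\log_2(T/\epsilon)$. For every instance which satisfies the assumptions of Section 1, the above deterministic procedure either detects infeasibility or returns a plan of cost at most $(1+\epsilon)z^*$. Its running time is*
$$O\!\left(\frac{T\Lambda^2}{\epsilon^2}\min\Big\{T,\frac{\Lambda^6}{\epsilon}\Big\}+\frac{T\Lambda^2}{\epsilon}\log U+T\log U\log Z\right).$$
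*In particular, it runs in $\tilde O(T/\epsilon^3)$ time. The last two terms also bound the number of evaluations of the cost functions.*

**Proof.** Suppose that the scheme does not stop in Step 1. One of the guesses satisfies $z^*\le z\le2z^*$, and we consider this guess.

By Lemma 2, $\rho(f)\le(1+\theta)(f/\kappa+1)$. Proposition 12, applied to an optimal plan, gives
$$\mathrm{OPT}\le(1+\theta)(z^*/\kappa+2T)\le2(T/\theta+2T)\le B.$$
We therefore obtain a plan whose rounded cost is at most $(1+\theta)\mathrm{OPT}+\theta B\le3B<H$. None of its rounded cost terms equals $H$, so each original cost term is at most $\kappa$ times the rounded one.

Since $2T\kappa=2\theta z$ and $\kappa B=6z$, the original cost of this plan is at most
$$(1+\theta)^2(z^*+2\theta z)+6\theta z\le\big((1+\theta)^2(1+4\theta)+12\theta\big)z^*\le(1+19\theta)z^*.$$
The last inequality uses $\theta\le1/20$. As $19\theta\le\epsilon$, the error bound follows.

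Now consider the running time. There are $O(\Lambda)$ guesses. By Lemma 2, $\rho$ takes $q=O(\Lambda/\epsilon)$ values. The options and gates are found by $O(Tq)$ binary searches, which take $O(Tq\log U)$ time and evaluations per guess. We have $n,P=O(T\Lambda/\epsilon)$, $B=O(T/\epsilon)$ and $\lambda=O(\Lambda)$.

For each guess, Theorem 9 thus needs $O(T\Lambda^7/\epsilon^3)$ time, and Proposition 1 needs $O(T^2\Lambda/\epsilon^2)$ time. Neither evaluates a cost function. Step 3 takes $O(T\Lambda)$ time, and Lemma 11 accounts for the last term. □

## 5 Special cases and extensions

One factor $1/\epsilon$ in our bound is the number of gates per period. The other two come from operation (1). We consider these in turn, and then the number of evaluations.

### 5.1 Inventory costs with few values

Suppose that each $h_t$ takes at most $k$ values. This covers, for instance, inventory bounds combined with fixed charges for carrying stock or backlog. The chain then has only $O(Tk)$ stages, while $P=O(T\Lambda/\epsilon)$ as before. The proof of Theorem 13 gives the following result.

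**Theorem 14** *If, in addition to the assumptions of Section 1, every holding–backlogging cost function takes at most $k$ distinct values, then the scheme runs in $\tilde O(Tk/\epsilon^2)$ time.*

### 5.2 Faster convolution

Faster $(\max,+)$-convolution is known to speed up knapsack approximation (Chen et al. 2026). It also speeds up our scheme.

**Theorem 15** *Let $1\le\gamma\le2$. Suppose that the $(\max,+)$-convolution of two sequences of $R$ integers of $O(\log TU)$ bits can be computed deterministically in $\tilde O(R^\gamma)$ time. Then the scheme can be implemented to run in $\tilde O(T/\epsilon^{1+\gamma})$ time.*

**Proof.** For each $j<R$, keep the largest amount $y$ in $Q_J$ for which $\lfloor\pi+\sigma_v(J)\rfloor_v=j\delta_v$. Operation (1) is then one convolution of length $R=\tilde O(1/\epsilon)$. All levels lie in $[0,TU]$, so missing entries can be encoded by large negative numbers. There are $\tilde O(T/\epsilon)$ such convolutions.

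We check that the remaining work is $\tilde O(T/\epsilon^2)$. Every other operation on arrays takes $\tilde O(R)$ time. In Lemma 3, at most $T-1$ intervals have a supply stage in both halves. For the other intervals of length at least two, one of the two tables is $\{(0,0)\}$. Finally, the recovery of the walk follows $\tilde O(T/\epsilon)$ pointers, and each can be found when needed by a scan of length $R$. □

### 5.3 The number of evaluations

The $\tilde O(T/\epsilon)$ evaluations in Theorem 13 are optimal for deterministic algorithms, up to polylogarithmic factors.

**Theorem 16** *Let $T$ be even and $0<\epsilon\le1/8$. Consider a deterministic algorithm which accesses the cost functions only by evaluation, and which returns a plan of cost at most $(1+\epsilon)z^*$ for every feasible instance. It makes $\Omega(T/\epsilon)$ evaluations on some instance with linear production costs, no backlogging, and $U,Z=O(T/\epsilon)$.*

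**Proof.** Let $k=\lfloor1/(2\epsilon)\rfloor\ge4$, and let all capacities be $k$. In odd periods, the demand and the production cost are zero, $h_t(I)=I$ for $I\ge0$, and backlogging is forbidden. In even periods, the demand is $k$, $p_t(x)=x$, and $h_t(I)=\infty$ for $I\ne0$. The instance splits into $T/2$ independent pairs of periods, and every feasible plan costs $k$ per pair.

Suppose that the algorithm makes fewer than $Tk/8$ evaluations. Then, for more than $T/4$ odd periods $t$, it evaluates $h_t$ at no more than $k/2$ points. For each such $t$, choose $i\in\{1,\dots,k\}$ which was not evaluated and which differs from the inventory of the returned plan in period $t$. Lower $h_t(i)$ to $i-1$.

The new functions are still monotone, and the algorithm returns the same plan, at cost $Tk/2$. The new optimum is less than $Tk/2-T/4$. The ratio of the two exceeds $1+1/(2k)\ge1+\epsilon$, a contradiction. □

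## 6 Concluding remarks

We have shown that single-item capacitated lot-sizing with arbitrary monotone costs has a deterministic approximation scheme whose running time is nearly linear in the horizon. The approach separates production, which can be tabulated for long intervals, from the steps of the inventory costs, each of which needs attention at only logarithmically many nodes of the budget tree.

We do not know the best dependence on $\epsilon$. There is a gap between the $\Omega(T/\epsilon)$ evaluations of Theorem 16 and the $\tilde O(T/\epsilon^3)$ time of Theorem 13. In particular, it is open whether $\tilde O(T/\epsilon^2)$ can be reached without the restriction of Theorem 14; our reduction does not achieve this even for linear holding costs. We have also not treated the start-up and reservation costs considered by Van Hoesel and Wagelmans. With such costs a state includes the mode of the facility, and Step 3 of our dynamic program would have to compare states in different modes.
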